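# RANK-BASED EVIDENCE DEDUPLICATION FOR QUESTIONS NOT YET ASKED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether two pieces of evidence are redundant depends on the question, but evidence is usually stored before the question arrives. We ask how much of it must be kept. Evidence consists of arbitrarily many cards with $d$ discrete fields. A question selects some fields, and cards that agree exactly on them form one class. For fixed $C=2^k$ and $1/C<\theta\le1$, retaining a $\theta$-fraction of the classes of every question with at most $C$ classes takes $\Theta(d^{\,r})$ cards in the worst case, where $r$ is the $\theta$-quantile of $\mathrm{Bin}(k,1/2)$. A deterministic one-pass rule attains this bound over any alphabet. The optimal randomized summary that counts the classes to the same accuracy has $\Theta(d^{\,r})$ bits. We derive corresponding bounds for repetition-invariant attention with bounded relevance and class-determined representations. With no bound on the number of classes, a one-pass summary of $1.619^{\,d+o(d)}$ bits answers any of the $2^d$ questions on binary fields to fixed accuracy, with constant probability. Offline, $(25/16)^{d+o(d)}$ bits suffice. We prove a lower bound of $(5/4)^{d-o(d)}$ and leave the exact base open.

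## 1 INTRODUCTION

A reader that combines retrieved evidence should count each distinct fact once. Quotient-Set Evidence Fusion (QSEF; Anonymous, 2026) pursues this goal by dividing each unit's attention weight by its question-dependent multiplicity. In its controlled setting, units are cards displaying fields, and two cards are equivalent when they agree on the fields that the question requires.

QSEF keeps every card, so its cost grows with the amount of repetition. Its experiments suggest why discarding cards is risky. A question-blind similarity filter removes duplicate-induced drift, but its gain from complementary evidence is 13.8 points, against 22.2 for QSEF. This leaves open whether a better question-blind rule could succeed.

The usual forms of compression do not settle the matter. Sampling approximates ordinary attention, but it misses rare classes, which count as much as frequent ones once repetition is corrected. Removing exact copies may remove nothing, since equivalent cards can differ in irrelevant fields. Preparing one summary per question takes $2^d$ summaries.

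We ask what question-dependent repetition invariance costs in memory when the question comes last. The counting version is the projected distinct-elements problem of Cormode et al. (2021), who left a wide gap between their upper and lower bounds. We make three contributions.

- **The exact exponent for every accuracy.** For questions with at most $C$ classes, we determine the optimal number of retained cards, and of bits for counting, up to factors polynomial in $C$ (Theorem 2). The bounds do not depend on the number of cards, the alphabet, or the number of fields in a question.
- **The cost of invariant fusion.** As $C$ and $d/\log C$ grow, tolerating any fixed fraction of lost classes halves the exponent, and a larger fixed tolerance saves no more to first order (Corollary 3). Under bounded relevance and class-determined representations, fusion drift obeys a corresponding sharp trade-off (Theorem 4).
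- **All questions in exponentially less than $2^d$ space.** For every fixed alphabet, one pass and $(2-\Omega(1))^d$ bits give fixed-accuracy counts and fusion for any question, with constant probability (Theorem 5). The best earlier bound that we know of saves an exponential factor only by accepting exponential error.

## 2 RELATED WORK

**Repetition-robust aggregation.** Anonymous (2026) proves exact invariance under ideal multiplicities and bounds the drift caused by estimation error. Clone-robust weights discount near-duplicates in a given metric (Berriaud & Wattenhofer, 2025; Berriaud et al., 2026), and MaxSketch counts geometrically separated entities in a stream (Tsikouras et al., 2026). These methods know the notion of redundancy when they process the data. Ours must act before it is chosen.

**Projected distinct counts.** Sampling cannot estimate distinct counts accurately in the worst case (Charikar et al., 2000); Zhang et al. (2026) study this obstacle for column combinations. Cormode et al. (2021) consider general summaries when the columns are revealed afterwards. They prove $2^{\Omega(d)}$ lower bounds. For binary tables they obtain distortion $2^{\alpha d}$ with about $2^{H(1/2-\alpha)d}$ sketches, where $H$ is binary entropy. That size is $2^{d-o(d)}$ whenever the distortion is subexponential. Our lower bounds refine their method of planting subcubes on the words of a code. The upper bounds are our main contribution.

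**Rank and covering arguments.** Keeping a row basis is a standard reduction in parameterized algorithms (Bodlaender et al., 2015; Jansen & Pieterse, 2019). We combine it with standard monomials (Cerlienco & Mureddu, 1995) and the observation that small lower sets lie in a hyperbolic cross (Chkifa et al., 2018). Our rank estimate is a version, for support size in place of degree, of known Hilbert-function bounds (Keevash & Sudakov, 2005; Nie & Wang, 2015; Golovnev et al., 2024). Its digit inequality goes back to Graham (1970). Theorem 5 uses coordinated sampling (Gibbons & Tirthapura, 2001) and biased separating families (Fomin et al., 2016). What is new is that one row basis is optimal for all projections at once, and that a projection can be almost recovered from a sparse family of finer ones.

## 3 METHOD

### 3.1 OVERVIEW AND TASK SETTING

A *table* is a nonempty list $E=(x_1,\dots,x_n)$ of cards in $\Sigma^d$, where $\Sigma$ is finite. One symbol may denote an absent field. A *question* is a set $S\subseteq[d]$. Its classes and their number are
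$$E_S=\{x_i|_S:1\le i\le n\},\qquad C_S(E)=|E_S|.$$

A *readout*, supplied with the question, assigns each $y\in\Sigma^S$ a relevance $\omega(y)\in[1,\kappa]$ and a value $V(y)$. The values lie in a Euclidean set of diameter at most one. The ideal fusion is
$$F_S(E)=\frac{\sum_{y\in E_S}\omega(y)V(y)}{\sum_{y\in E_S}\omega(y)}.\tag{1}$$
This is one output slot of QSEF with exact multiplicities and identical within-class representations.

A *cache* is a nonempty subtable chosen before the question. A *summary* is a possibly randomized, fixed-length bit string chosen before the question. For each table and each permitted query, its decoder must succeed with probability at least $2/3$. Our lower bounds allow free shared randomness. One-pass bounds concern the information kept between cards, and running time is unrestricted.

### 3.2 RANK-BASED DEDUPLICATION

Embed $\Sigma$ in a field, writing a binary alphabet as $\{0,1\}$. Given integers $C\ge1$ and $r\ge0$, define
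$$\mathcal H=\Big\{a\in\mathbb N^d:\ |\operatorname{supp}a|\le r,\ \prod_i(a_i+1)\le C\Big\},\qquad \phi(x)=(x^a)_{a\in\mathcal H},\tag{2}$$
where $\mathbb N$ includes zero and $x^a$ is the monomial with exponent vector $a$.

**The rule.** Keep an arriving card $x$ exactly when $\phi(x)$ lies outside the span of the feature vectors already kept.

The rule never keeps a repeated card. Two caches can be merged by applying it to their concatenation. To state its guarantee, let $\operatorname{wt}(j)$ be the number of ones in the binary expansion of $j$, and put
$$b_r(c)=\#\{0\le j<c:\operatorname{wt}(j)\le r\},\qquad \binom d{\le r}=\sum_{j\le r}\binom dj.$$

**Proposition 1 (Simultaneous class retention).** *The rule returns a cache $R$ of at most $C^2\binom d{\le r}$ cards such that, for every $S\subseteq[d]$,*
$$C_S(R)\ge b_r\big(\min\{C_S(E),C\}\big).$$
*For a binary alphabet, $|R|\le\binom d{\le r}$ for every $C$.*

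*Proof sketch.* Functions on $E_S$ have a monomial basis that is closed under division. Such a basis must contain many monomials involving few fields. These give independent columns of the feature matrix, and the columns remain independent on a row basis. They depend only on the fields in $S$, so the row basis meets at least as many classes. Appendices A.1 and A.2 give the proof. □

For example, $r=1$ keeps at most $d+1$ binary cards and preserves three classes of any question that has four. The next theorem shows that preserving all four can require order $d^2$ cards.

### 3.3 OPTIMALITY

We consider two costs, each in the worst case over alphabets and tables, and each restricted to questions with $C_S(E)\le C$.

- $\mathrm{Cards}(d,C,\theta)$ is the smallest cache size ensuring $C_S(R)\ge\theta C_S(E)$ for all such questions.
- $\mathrm{Bits}(d,C,\theta)$ is the smallest length of a summary that returns a number in $[\theta C_S(E),C_S(E)]$.

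For $C\ge2$ and $d\ge\lceil\log_2C\rceil$, set
$$k=\lceil\log_2C\rceil,\qquad g=\lfloor d/k\rfloor,\qquad \theta_r=\min_{1\le c\le C}\frac{b_r(c)}c,\qquad r(C,\theta)=\min\{r:\theta_r\ge\theta\}.\tag{3}$$

**Theorem 2 (The size–accuracy trade-off).** *Let $C\ge2$, $d\ge k$, $1/C<\theta\le1$, and $r=r(C,\theta)$. Then*
$$\frac{g^r}{2C}\le\mathrm{Cards}(d,C,\theta)\le8C^5g^r,\qquad \frac{g^r}{26C}\le\mathrm{Bits}(d,C,\theta)\le32C^7g^r.$$
*Both costs are therefore $\Theta(d^{\,r})$ for fixed $C$. When $C=2^k$, the exponent is the least $r$ with $\Pr[\mathrm{Bin}(k,1/2)\le r]\ge\theta$. The upper bounds use one pass. The lower bounds hold even for binary tables and questions with $k$ fields.*

*Proof sketch.* Proposition 1 gives the cache. A random compression of the feature matrix preserves the relevant ranks and gives the summary. For the lower bounds, we plant the binary expansions of $0,\dots,c-1$ on many sets of fields, any two of which share fewer than $r$ fields. A pattern with at least $r$ ones can then come only from its own set. Appendices A.3 and A.4 give the proof. □

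For $\theta\le1/C$, one card and the constant answer $1$ suffice. The theorem thus covers every nontrivial accuracy. Table 1 shows the result for $C=16$.

Table 1: **Optimal cost for questions with at most 16 classes.**

| Accuracy $\theta$ | $(\frac1{16},\frac5{16}]$ | $(\frac5{16},\frac{11}{16}]$ | $(\frac{11}{16},\frac{15}{16}]$ | $(\frac{15}{16},1]$ |
|---|---|---|---|---|
| Cards, and bits | $\Theta(d)$ | $\Theta(d^2)$ | $\Theta(d^3)$ | $\Theta(d^4)$ |

## 4 ANALYSIS

We examine what a small loss saves (Q1), how that loss affects fusion (Q2), and what is possible without a bound on the number of classes (Q3).

### 4.1 Q1. How Much Does Tolerating a Small Loss Save?

**Corollary 3 (Half the exponent).** *Fix $0<\theta<1$.*

*(a) As $C\to\infty$ and $g\to\infty$, both costs equal $g^{(1/2+o(1))k}$. At accuracy one, both equal $g^{(1+o(1))k}$.*

*(b) For binary tables and $C=2^k$, the worst-case cache size is $\binom d{\lfloor k/2\rfloor}^{1+o(1)}$ as $k\to\infty$, uniformly over $d\ge k$.*

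In the regime of (a), keeping 99% of the classes costs roughly the square root of keeping all of them. Keeping 1% has the same leading exponent as keeping 99%. Part (b) covers questions that use a constant fraction of the fields, where powers of $C$ are no longer negligible. Appendix A.5 gives the proof.

### 4.2 Q2. How Accurate Is Fusion After Deduplication?

**Theorem 4 (Optimal fusion drift).** *With the notation of (3), let $r\ge0$ satisfy $\theta_r<1$, and put*
$$\delta_r=\frac{\kappa(1-\theta_r)}{\theta_r+\kappa(1-\theta_r)}.$$
*Consider questions with at most $C$ classes and readouts as in Section 3.1.*

*(a) The cache of Proposition 1 has at most $8C^5g^r$ cards and satisfies $\|F_S(R)-F_S(E)\|\le\delta_r$ for all such questions and readouts simultaneously.*

*(b) For some binary table, every cache of fewer than $g^{r+1}/(2C)$ cards has drift $\delta_r$ on some such question and readout, however its classes are reweighted.*

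*(c) Every summary that estimates (1) with error less than $\delta_r/2$ has at least $g^{r+1}/(26C)$ bits.*

For fixed $C$, enlarging the cache from order $d^r$ to $o(d^{r+1})$ therefore gives no improvement in worst-case drift. Part (c) applies to learned compressed representations as well as to stored cards. Appendix A.6 gives the proof.

### 4.3 Q3. Can All $2^d$ Questions Be Served in Much Less Than $2^d$ Space?

Storing an arbitrary set of binary cards takes $2^d$ bits, and storing one answer per question takes at least as many. Both can be improved exponentially. For $Q=|\Sigma|\ge2$, define
$$\gamma_Q=1+(1-1/Q)\,Q^{-1/(Q-1)},$$
and let $\lambda_Q\in(1,2)$ solve $\lambda(\lambda-1)^{Q-1}=1$. Then $\gamma_2=5/4$ and $\lambda_2=(1+\sqrt5)/2$. Both sequences tend to two as $Q$ grows.

**Theorem 5 (Unrestricted questions).** *Fix $Q\ge2$, $\kappa\ge1$, and $0<\epsilon<1/2$, and let $d\to\infty$.*

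*(a) There is a one-pass summary of $\lambda_Q^{\,d+o(d)}$ bits that, for any question and readout, with probability at least $2/3$, estimates $C_S(E)$ within relative error $\epsilon$ and $F_S(E)$ within distance $\epsilon$. For a fixed seed, the summary is unchanged by reordering or copying cards.*

*(b) For $Q=2$, an offline summary of $(25/16)^{d+o(d)}$ bits achieves the same accuracy.*

*(c) Every summary that estimates $C_S(E)$ within a fixed factor, or $F_S(E)$ within $\epsilon$, has at least $\gamma_Q^{\,d-o(d)}$ bits.*

*Proof sketch.* Extend a class to a full card by filling the other fields at random. The extension agrees with an actual card on $S$ and, by chance, on about a $1/Q$ fraction of the other fields. A fixed family of $\lambda_Q^{d+o(d)}$ field sets almost always contains a set lying between $S$ and this agreement set. It therefore suffices to sketch the questions in that family and take unions. Part (b) first reduces the table by Proposition 1 and then stores only cards near sampled points. Appendices A.7–A.10 give the proof. □

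For binary offline summaries, (b) and (c) determine the logarithm of the optimal size within a factor of two. The bound of Cormode et al. (2021) reaches the size in (b) only at distortion about $2^{d/3}$.

## 5 CONCLUSION

Question-dependent redundancy can be removed before the question is known. For questions with a bounded number of classes, a rank test attains the optimal power of $d$ at every accuracy. For unrestricted questions over a fixed alphabet, accurate summaries can be exponentially smaller than the list of answers, although we have not determined the optimal base.

The results are worst-case statements about exact agreement on discrete fields. They do not cover errors in extracting those fields, and the size bounds are practical only for small parameters. The lower bounds show that substantially cheaper guarantees need further assumptions on the evidence or the questions.

## AI USE STATEMENT

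An AI system developed the results and wrote this manuscript. The proofs have not been machine-checked, and no experiments were run.

## A PROOFS

### A.1 Lower Sets and Binary Digits

A set $\Delta\subseteq\mathbb N^S$ is a *lower set* if $a\in\Delta$ and $a'\le a$ coordinatewise imply $a'\in\Delta$.

**Lemma 6 (Standard monomials).** *For a field $\mathbb F$ and a finite nonempty $Y\subseteq\mathbb F^S$, there is a lower set of size $|Y|$ whose monomials are linearly independent on $Y$.*

*Proof.* Order exponents by total degree and then lexicographically. This order is translation invariant, and each exponent has finitely many predecessors. Let $\Delta$ consist of those $a$ for which $y^a$, as a function on $Y$, is not a combination of earlier monomials.

These monomials are independent and span all polynomial functions on $Y$. Every function on $Y$ is polynomial, because a product of affine factors can be made to vanish at all points but a prescribed one. Hence $|\Delta|=|Y|$. If $a\notin\Delta$, multiplying its relation by $y_i$ shows that $a+e_i\notin\Delta$. Thus $\Delta$ is a lower set. □

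**Lemma 7 (Members of small support).** *A lower set of size $c$ has at least $b_r(c)$ members with support size at most $r$.*

*Proof.* We allow every integer $r$, with $b_r=0$ for $r<0$. Separating even and odd integers gives
$$b_r(c)=b_r(\lceil c/2\rceil)+b_{r-1}(\lfloor c/2\rfloor).\tag{4}$$
We first prove, by induction on $u+v$ and for all $r$, that
$$b_r(u)+b_{r-1}(v)\ge b_r(u+v)\qquad(u\ge v\ge0).\tag{5}$$
This is trivial for $v=0$ and is (4) for $u=v$. Otherwise $u\ge2$. Apply (4) to both terms, and then apply the induction hypothesis to the two ceilings and to the two floors:
$$b_r(u)+b_{r-1}(v)\ge b_r(\lceil u/2\rceil+\lceil v/2\rceil)+b_{r-1}(\lfloor u/2\rfloor+\lfloor v/2\rfloor).$$
Unless $u$ and $v$ are both odd, the right side equals $b_r(u+v)$ by (4). If both are odd, it is $b_r(m+1)+b_{r-1}(m-1)$ with $m=(u+v)/2$. Since $\operatorname{wt}(m)\le\operatorname{wt}(m-1)+1$, this is at least $b_r(m)+b_{r-1}(m)=b_r(2m)$. This proves (5).

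Now induct on the number of coordinates; with no coordinates the claim is immediate. Slicing along one coordinate gives lower sets of sizes $c_0\ge c_1\ge\cdots$. The number of members with support size at most $r$ is at least
$$b_r(c_0)+\sum_{i\ge1}b_{r-1}(c_i).$$
Repeated use of (5), with $u=c_0+\dots+c_{i-1}$ and $v=c_i$, bounds this below by $b_r(c)$. □

Harris's inequality (Harris, 1960) states that two decreasing events in the uniform Boolean cube have nonnegative covariance. The digit vectors of $0,\dots,c-1$ form a decreasing set, as do the vectors of weight at most $r$. Therefore
$$\frac{b_r(c)}c\ge\Pr[\mathrm{Bin}(k,1/2)\le r]\qquad(1\le c\le2^k),\tag{6}$$
with equality at $c=2^k$.

### A.2 Proof of Proposition 1

Let $\Phi$ have rows $\phi(x_i)$. Let $\Phi_S$ consist of the columns whose exponents are supported in $S$, and put $c=\min\{C_S(E),C\}$.

Apply Lemma 6 to $E_S$, and delete maximal elements until the lower set has size $c$. For each remaining $a$, the box below $a$ lies in this set, so $\prod_i(a_i+1)\le C$. By Lemma 7, at least $b_r(c)$ of these exponents belong to $\mathcal H$. Hence
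$$\operatorname{rank}\Phi_S\ge b_r(c).\tag{7}$$
The retained rows span the row space of $\Phi$, so their restrictions span that of $\Phi_S$. Cards in one class have the same row in $\Phi_S$. Thus $C_S(R)\ge\operatorname{rank}\Phi_S\ge b_r(c)$.

The cache has $\operatorname{rank}\Phi\le|\mathcal H|$ cards. Each $a\in\mathcal H$ satisfies $1\le C^2\prod_i(a_i+1)^{-2}$. The number of members with a given support of size $j$ is therefore at most $C^2(\sum_{m\ge2}m^{-2})^j\le C^2$. This gives $|\mathcal H|\le C^2\binom d{\le r}$. On binary cards, columns with equal support coincide, so the rank is at most $\binom d{\le r}$. □

### A.3 The Hard Tables

We use the standard indexing bound. Suppose a summary of a uniformly random subset of $[m]$ reveals each membership bit with probability at least $2/3$. Given the shared randomness, Fano's inequality bounds the conditional entropy of each bit by $H(1/3)$. Subadditivity then shows that the summary has length at least
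$$(1-H(1/3))\,m\ge m/13.\tag{8}$$

Fix $1\le r\le k$ and $1\le c\le C$. Call $j\in\{0,\dots,c-1\}$ *light* if $\operatorname{wt}(j)<r$ and *heavy* otherwise. Identify $j$ with its $k$ binary digits.

**Lemma 8 (Independently switchable questions).** *There are a set $\mathcal W$ of size at least $g^r/(2C)$, questions $S_w$ with $k$ fields, and binary tables $E^\sigma$ for $\sigma\subseteq\mathcal W$, with the following properties. The classes of $S_w$ in $E^\sigma$ are all $c$ patterns if $w\in\sigma$, and exactly the light patterns otherwise. No card has a heavy pattern on two different questions $S_w$.*

*Proof.* Choose a maximal set $\mathcal W\subseteq[g]^k$ whose distinct words agree in fewer than $r$ positions. A word agrees in at least $r$ positions with at most $\binom krg^{k-r}$ words. Hence $|\mathcal W|\ge g^r/2^k\ge g^r/(2C)$.

Label $kg\le d$ of the fields by $[k]\times[g]$, and put $S_w=\{(i,w_i):i\in[k]\}$. Let $x^{w,j}$ display the digits of $j$ on $S_w$ and zero elsewhere. The table $E^\sigma$ contains $x^{w,j}$ whenever $j$ is light or $w\in\sigma$.

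For $w'\ne w$, the pattern of $x^{w',j}$ on $S_w$ arises from $j$ by zeroing all digits outside fewer than $r$ positions. It is therefore a light pattern $j'\le j$. Both properties follow. □

### A.4 Proof of Theorem 2

**Step 1: the cache.** Since $d\le2kg$ and $2^k<2C$,
$$\binom d{\le r}\le g^r\sum_{j\ge0}\frac{(2k)^j}{j!}=e^{2k}g^r\le8C^3g^r.$$
Thus $|\mathcal H|\le8C^5g^r$. Proposition 1 retains $b_r(c)\ge\theta c$ classes of a question with $c\le C$ classes.

**Step 2: the summary.** Choose a prime $10C^2\le p\le20C^2$, and hash $\Sigma$ into $\mathbb F_p$ with collision probability at most $1/p$. The hash function is needed only during the pass. For a fixed question with $c\le C$ classes, all classes remain distinct except with probability $C^2/(2p)\le1/20$. On that event, (7) applied to the hashed table gives
$$\theta c\le\operatorname{rank}\Phi_S\le c.$$

Let $G$ be a uniform $C\times n$ matrix over $\mathbb F_p$. Maintain $G\Phi$, drawing one fresh column of $G$ per card. The decoder returns $\operatorname{rank}(G\Phi_S)$.

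If $\Phi_S$ has rank $\rho\le C$, then $G$ maps a basis of its column space to $\rho$ independent uniform vectors in $\mathbb F_p^C$. These are linearly dependent with probability at most $\sum_{i<\rho}p^{i-C}\le1/(p-1)$. The total failure probability is below $1/3$. The summary has $C|\mathcal H|\lceil\log_2p\rceil\le32C^7g^r$ bits.

**Step 3: the lower bounds.** We have $\theta_0=1/C$ and $\theta_k=1$, so $1\le r\le k$. By minimality of $r$, some $c\le C$ satisfies $b_{r-1}(c)<\theta c$. Apply Lemma 8 with this $c$.

A valid cache for $E^{\mathcal W}$ must contain a card with a heavy pattern on each $S_w$. It therefore has at least $|\mathcal W|$ cards. A valid count for $S_w$ in $E^\sigma$ is at least $\theta c$ if $w\in\sigma$, and at most $b_{r-1}(c)$ otherwise. It reveals whether $w\in\sigma$, so (8) gives the bound on bits.

The formula for $C=2^k$ follows from (6) and its equality case. □

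### A.5 Proof of Corollary 3

**Part (a).** By (6) and its equality case,
$$\Pr[\mathrm{Bin}(k,1/2)\le r]\le\theta_r\le\Pr[\mathrm{Bin}(\lfloor\log_2C\rfloor,1/2)\le r].$$
Hoeffding's inequality gives $r(C,\theta)=k/2+O_\theta(\sqrt k)$. The least integer of weight $r+1$ is $2^{r+1}-1$, so $r(C,1)=\lfloor\log_2C\rfloor$. Since $g\to\infty$, fixed powers of $C$ are $g^{o(k)}$. Theorem 2 gives the claim.

**Part (b).** Put $w=\lfloor k/2\rfloor$. Proposition 1 gives a cache of size at most $\binom d{\le w+O_\theta(\sqrt k)}$.

For the converse, let $E$ contain all binary cards of weight at most $w$, and let $R$ be a valid cache. Put $s=\lceil\sqrt{k\ln(4/\theta)}\rceil$, which is at most $w/2$ for large $k$. A question with $k$ fields has at least $2^{k-1}$ classes. By Hoeffding's inequality, at most $\theta2^{k-2}$ of them have weight below $w-s$. Thus $R$ retains at least $\theta2^{k-2}$ classes of weight at least $w-s$.

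Let $\mathcal Y$ be the family of sets of size at least $w-s$ that lie in the support of some retained card. Then $|\mathcal Y|\le|R|(w+1)^s$, and every $k$-set contains at least $\theta2^{k-2}$ members of $\mathcal Y$. A member of size $j$ lies in a uniform $k$-set with probability $\binom kj/\binom dj\le2^k/\binom d{w-s}$. Averaging over $k$-sets gives
$$|R|\ge\frac{\theta}{4(w+1)^s}\binom d{w-s}.$$
By comparing consecutive binomial coefficients, both bounds on $\log|R|$ are within $O_\theta(\sqrt k\,[\log(d/w)+\log k])$ of $\log\binom dw$. This error is negligible, because $\log\binom dw\ge w\log(d/w)$ and $d/w\ge2$. □

### A.6 Proof of Theorem 4

The cache retains at least a $\theta_r$-fraction of the classes. Each retained class has relevance at least one, and each lost class has relevance at most $\kappa$. The lost share $\pi$ of total relevance is therefore at most $\delta_r$. If $\pi>0$, write
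$$F_S(E)=(1-\pi)F_S(R)+\pi F_{\rm lost},$$
where $F_{\rm lost}$ is the weighted mean over lost classes. Both means lie in a convex set of diameter at most one. This proves (a).

Since $\theta_r<1$, we have $r+1\le k$. Apply Lemma 8 with $r+1$ in place of $r$, and with $c$ attaining the minimum in (3). Give heavy patterns relevance $\kappa$ and value one. Give all other patterns relevance one and value zero. Then $F_{S_w}(E^\sigma)$ equals $\delta_r$ if $w\in\sigma$, and zero otherwise.

A cache of $E^{\mathcal W}$ with fewer than $|\mathcal W|$ cards has no heavy pattern on some $S_w$. All its values for that question are zero, which proves (b). An estimate with error below $\delta_r/2$ reveals whether $w\in\sigma$, so (8) proves (c). □

### A.7 Estimation from Partially Certified Samples

For a question $S$, define its *cylinder*
$$Z_S=\{z\in\Sigma^d:z|_S\in E_S\}.$$
Every class has exactly $Q^{d-|S|}$ extensions in $Z_S$. Moreover, $B\supseteq S$ implies $Z_B\subseteq Z_S$. Set
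$$\eta=\frac{\epsilon}{6\kappa},\qquad K=\lceil200/\eta^2\rceil,\qquad s=\sqrt{d\ln(1/\eta)}.$$
By Hoeffding's inequality, a binomial variable with at most $d$ trials exceeds its mean by more than $s$ with probability at most $\eta^2$.

Embed $\Sigma^d$ in $\mathbb F_2^L$, where $L=\lceil d\log_2Q\rceil$. For $0\le\ell\le L$, let $W_\ell\subseteq\Sigma^d$ be the zero set of a uniform affine map to $\mathbb F_2^\ell$. Points belong to $W_\ell$ with probability $2^{-\ell}$, pairwise independently. These maps take $O(L^3)$ bits in total.

**Lemma 9 (Decoding).** *Fix a question and a readout. Write $Z=Z_S$ and $\mu_\ell=2^{-\ell}|Z|$. Let $Z'\subseteq Z$ be a fixed set with $|Z'|\ge(1-\eta)|Z|$. Suppose the decoder knows sets $Y_\ell\subseteq Z\cap W_\ell$ such that*
$$Y_\ell\supseteq Z'\cap W_\ell\quad\text{whenever }\mu_\ell\le4K\text{ and }|Z\cap W_\ell|\le8K.\tag{9}$$
*Then, with probability at least $0.9$, it can estimate $C_S(E)$ within relative error $\epsilon$ and $F_S(E)$ within distance $\epsilon$.*

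*Proof.* Let $\hat\ell$ be the largest level with $|Y_\ell|\ge K$, or zero if there is none. With $Y=Y_{\hat\ell}$, return
$$\widehat C=2^{\hat\ell}|Y|\,Q^{|S|-d},\qquad \widehat F=\frac{\sum_{z\in Y}\omega(z|_S)V(z|_S)}{\sum_{z\in Y}\omega(z|_S)}.$$
For the analysis, put $f(z)=\omega(z|_S)\big(V(z|_S)-F_S(E)\big)/\kappa$. Then $\|f\|\le1$ and $\sum_Zf=0$.

**Step 1: concentration.** Call a level *sparse* if $\mu_\ell\le K/2$, and *central* if $K/2<\mu_\ell\le4K$. At most three levels are central. By Chebyshev's inequality, the probability that some sparse level has $|Z\cap W_\ell|\ge K$ is at most $\sum_{\rm sparse}4\mu_\ell/K^2\le4/K$.

For a central level and each $\psi\in\{1,f,\mathbf 1_{Z\setminus Z'}\}$, pairwise independence gives
$$\Pr\Big[\Big\|2^\ell\sum_{Z\cap W_\ell}\psi-\sum_Z\psi\Big\|>\eta|Z|\Big]\le\frac1{\eta^2\mu_\ell}\le0.01.$$
All these events are avoided with probability at least $0.91-4/K>0.9$. Assume that they are.

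**Step 2: accurate levels.** Let $\ell$ be central, or let $\ell=0$ with $|Z|\le4K$. In the second case there is no sampling error. In either case $|Z\cap W_\ell|\le8K$, so (9) applies and $Y_\ell$ omits at most $2\eta\mu_\ell$ points of $Z\cap W_\ell$. Consequently,
$$\big|2^\ell|Y_\ell|-|Z|\big|\le3\eta|Z|,\qquad \Big\|2^\ell\sum_{Y_\ell}f\Big\|\le3\eta|Z|.\tag{10}$$

**Step 3: the selected level.** If $|Z|\le4K$, every level is sparse or central, so $\hat\ell$ is central or zero. If $|Z|>4K$, some level has $2K<\mu_\ell\le4K$, and (10) gives $|Y_\ell|\ge K$ there. Then $\hat\ell$ is at least this level and is not sparse, so it is central.

Thus (10) holds at $\hat\ell$. The relative count error is at most $3\eta\le\epsilon$. Since $\omega\ge1$, the fusion error is at most $3\kappa\eta/(1-3\eta)\le\epsilon$. □

### A.8 Proof of Theorem 5(a)

**Lemma 10 (Covering a question by finer questions).** *There is a family $\mathcal F$ of at most $\lceil2d\,4^s\lambda_Q^d\rceil$ subsets of $[d]$ such that, for every table and every $S$,*
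$$\Big|\bigcup_{B\in\mathcal F,\ B\supseteq S}Z_B\Big|\ge(1-\eta)|Z_S|.$$

*Proof.* Put $\alpha=1/\lambda_Q$. The equation for $\lambda_Q$ gives $(1-\alpha)^{1-1/Q}=\alpha$, and hence $1-\alpha\ge\alpha^2\ge1/4$. Call a pair of disjoint sets $(S,U)$ *typical* if
$$|U|\le(1-1/Q)(d-|S|)+s.$$
Choose $B$ by including each field independently with probability $\alpha$. For a typical pair,
$$\Pr[S\subseteq B,\ B\cap U=\emptyset]=\alpha^{|S|}(1-\alpha)^{|U|}\ge\alpha^d4^{-s}.$$
Draw $\lceil2d\,4^s\lambda_Q^d\rceil$ such sets independently. There are at most $3^d$ typical pairs, so the probability that some pair is not separated in this way is at most $3^de^{-2d}<1$. Fix a family $\mathcal F$ that separates all of them.

Now fix a table and a question $S$, and choose one representative card for each class. Draw $z$ uniformly from $Z_S$. Let $x$ represent the class $z|_S$, and let $U$ be the set of fields on which $x$ and $z$ differ.

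Given the class, the coordinates of $z$ outside $S$ are independent and uniform. Thus $U$ is disjoint from $S$, and $|U|$ has law $\mathrm{Bin}(d-|S|,1-1/Q)$. The pair $(S,U)$ is typical with probability at least $1-\eta^2$. In that case some $B\in\mathcal F$ contains $S$ and avoids $U$. Then $z|_B=x|_B$, so $z\in Z_B$. □

For each $B\in\mathcal F$ and each level $\ell$, maintain the set $Z_B\cap W_\ell$ as cards arrive. If its size exceeds $8K$, discard it permanently. These sets only grow, so for a fixed seed the final state depends only on the set of distinct cards. Including $\mathcal F$ and the affine maps, the state takes $4^s\lambda_Q^d\operatorname{poly}(d)=\lambda_Q^{d+o(d)}$ bits.

Given $S$, let $Y_\ell$ be the union of the surviving level-$\ell$ sets with $B\supseteq S$. Each lies in $Z_S\cap W_\ell$. If $|Z_S\cap W_\ell|\le8K$, none of the sets with $B\supseteq S$ at that level was discarded. Thus (9) holds with $Z'$ equal to the union in Lemma 10, and Lemma 9 completes the proof. □

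### A.9 Proof of Theorem 5(b)

Let $Q=2$. For $0\le r\le d$, let $R_r$ be the cache of Proposition 1 with $C=2^d$. The binomial theorem gives
$$|R_r|\le\binom d{\le r}\le4^r\sum_j\binom dj4^{-j}=4^r(5/4)^d.$$

**The summary.** Put $M=2^{4s+3}K$. For every triple $(r,u,\ell)\in\{0,\dots,d\}^3$ with $4^{r+u}2^{-\ell}\le M$, store the cards of $R_r$ within Hamming distance $u$ of $W_\ell$. The expected number stored for one triple is at most
$$\binom d{\le r}\binom d{\le u}2^{-\ell}\le M(25/16)^d.$$
Declare failure if the total exceeds $20(d+1)^3M(25/16)^d$. By Markov's inequality this has probability at most $0.05$. With the affine maps, the summary takes $(25/16)^{d+o(d)}$ bits.

**Decoding.** Given $S$, let $Y_\ell$ contain those $z\in W_\ell$ that agree on $S$ with a stored card. Then $Y_\ell\subseteq Z_S\cap W_\ell$. For the analysis, put
$$h=\lceil\log_2C_S(E)\rceil,\quad t=d-|S|,\quad r=\min\{d,\lfloor h/2+s\rfloor\},\quad u=\min\{d,\lfloor t/2+s\rfloor\}.$$
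Let $Z'$ consist of those $z$ that agree on $S$ with some card of $R_r$ at distance at most $u$.

By Proposition 1 and (6), $R_r$ retains at least a $(1-\eta^2)$-fraction of the classes. For each retained class, at least a $(1-\eta^2)$-fraction of its extensions lie within distance $u$ of a fixed representative. Hence $|Z'|\ge(1-\eta^2)^2|Z_S|\ge(1-\eta)|Z_S|$. Also,
$$4^{r+u}\le2^{h+t+4s}\le2^{4s+1}|Z_S|.$$
Whenever $2^{-\ell}|Z_S|\le4K$, the triple $(r,u,\ell)$ is therefore among those used. The card witnessing any $z\in Z'\cap W_\ell$ has then been stored, so (9) holds. Lemma 9 gives overall success probability at least $0.85$. □

### A.10 Proof of Theorem 5(c)

Designate one symbol as zero, and define supports accordingly. Put
$$\beta=1-1/Q,\qquad \zeta=2^{-H(\beta)/\beta}=\gamma_Q-1,\qquad \xi=\zeta/(1+\zeta).$$
For a small fixed $\tau>0$, set
$$t=\lfloor\xi d/\beta\rfloor,\qquad w=\lceil(\beta-\tau)t\rceil,\qquad m=\Big\lfloor e^{-\tau d}\binom dw\Big/\binom tw\Big\rfloor.$$
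Here $t\le d$, because $\xi<\zeta<\beta$. By Stirling's formula, as $d\to\infty$ and then $\tau\to0$,
$$\frac{\log_2m}d\longrightarrow H(\xi)-\frac{\xi H(\beta)}\beta=H(\xi)+\xi\log_2\zeta=\log_2\gamma_Q.\tag{11}$$

Draw $m$ independent uniform $t$-sets $T_1,\dots,T_m\subseteq[d]$. Call a pattern in $\Sigma^{T_i}$ *private* if its support lies in no $T_j$ with $j\ne i$.

A uniform pattern has support smaller than $w$ with probability at most $e^{-2\tau^2t}$. A fixed support of size at least $w$ lies in a given $T_j$ with probability at most $\binom tw/\binom dw$. The expected fraction of nonprivate patterns on $T_i$ is therefore at most
$$\delta=e^{-2\tau^2t}+e^{-\tau d}=o(1).$$
Call $i$ *good* if this fraction is at most $2\delta$. By Markov's inequality and averaging, some realization has at least $m/2$ good indices. Fix it.

For a set $\sigma$ of good indices, let $E^\sigma$ contain the zero card and all cards supported in some $T_i$ with $i\in\sigma$. Consider the question $T_i$ for a good $i$. Use relevance one everywhere, value one on private patterns, and value zero elsewhere.

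- If $i\in\sigma$, the class count is $Q^t$ and the fusion is at least $1-2\delta$.
- If $i\notin\sigma$, no private pattern occurs. The class count is at most $2\delta Q^t$ and the fusion is zero.

For large $d$, either a fixed-factor count or a fusion estimate within $\epsilon<1/2$ reveals whether $i\in\sigma$. By (8), the summary has at least $m/26$ bits. Equation (11) completes the proof. □
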